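# Tight Margin Bounds for Multi-Stage Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage classifier labels an example as soon as it can and otherwise rejects it to a more expensive stage. Trapeznikov, Saligrama and Castañón built such systems from pairs of boosted classifiers and stated a margin bound for two stages. We determine the optimal margin bound for any number of stages, up to a universal constant. The bound depends on the complexity of each stage, the number of training examples that reach it, and the number of margin errors among them. It covers acquisition costs as well as errors. For small margins and base classes that are not too small, we prove a matching lower bound for every choice of these quantities. With $K$ stages of complexity $s=\ln|\mathcal H|/\theta^2$, $m$ examples and margin error $\tau$, the worst-case generalization gap is of order
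$$\min\Big\{1,\ \sqrt{\frac{\tau Ks\ln(e+K/\tau)}{m}}+\frac{Ks\ln(e+m/s)}{m}\Big\}.$$
We also show that the original bound needs a correction: the reject decision must itself be given a margin.

## 1 Introduction

Screening and diagnostic systems usually take cheap measurements first and reserve expensive ones for difficult cases. Trapeznikov et al. (2012) model each stage of such a system by two boosted classifiers. If the two agree, the system outputs their label. If they disagree, the example moves on. All stages are trained on the same sample, and Theorem 4 of that paper bounds the test error of a two stage system in terms of its training margins.

Three aspects separate this problem from that of a single boosted classifier.

**(A)** *Learned Routing:* The examples that reach a stage are selected by classifiers fitted to those same examples. They are not an independent sample from a fixed distribution.

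**(B)** *Uneven Traffic:* Late stages may see few examples. The original bound has a term of order $1/\sqrt{m_r}$, up to logarithms, where $m_r$ examples are rejected. It is therefore weakest when the system saves the most.

**(C)** *Many Stages:* Stages can cooperate in overfitting, but they also share one set of training errors. The cost of $K$ stages need not be the sum of $K$ single stage costs.

We give one formula that accounts for all three. Theorem 1 shows that it bounds the generalization gap, and Theorem 2 shows that it is attained up to a constant. Neither constant depends on the number of stages.

The upper bound comes from approximating every boosted classifier at increasing precision, changing an approximate score only when forced to. A stage enters the approximation at a precision that depends on how much it is used.

### 1.1 Related Work

**Single Stage Margin Bounds:** Schapire et al. (1998) proved the first margin bound for boosting by sampling base classifiers according to their weights. We use the same device. Breiman (1999) and Gao and Zhou (2013) obtained faster rates for small margin error. For finite base classes, Larsen and Schalburg (2025) proved an upper bound that matches the lower bounds of Grønlund et al. (2019, 2020). Their theorem is the closest result to ours and is the case $K=1$ of Theorem 1. For VC base classes, see Høgsgaard and Larsen (2025) and, at zero margin error, the tight bound of Høgsgaard (2026). These results concern one vote and involve no routing.

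**Cascades and Trees:** Trapeznikov and Saligrama (2013) bound the VC dimension of a multi-stage system, without using margins. Golea et al. (1997) and Mason et al. (2002) apply margin methods to trees and other combined classifiers. DeSalvo et al. (2015) bound the error of cascades through Rademacher complexities and the fraction of the sample at each leaf. Guo et al. (2026) give PAC-Bayesian bounds for early-exit networks in terms of the exit depth. So the idea that rarely used components should cost little is not new. What we add is the exact order of that cost for boosted stages.

**Aggregation of Classes:** Eisenstat and Angluin (2007) showed that $K$-fold unions can multiply the VC dimension by $K\ln K$. Attias and Kontorovich (2024) bound the fat-shattering dimension of $K$-fold aggregations of real-valued classes. Such dimensions do not see how many examples reach a stage. Our lower bound combines a random covering in the spirit of Eisenstat and Angluin with the random base classes and under-sampled points of Grønlund et al.

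**Chaining:** Our upper bound is a chaining argument with a weighted union bound, a combination studied by Audibert and Bousquet (2007). The second order exponential inequality that we apply to each link is standard; see Cesa-Bianchi et al. (2007).

## 2 Problem Statement

Let $z_i=(x_i,y_i)$, $i=1,\dots,m$, be drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. Stage $k$ has a finite class $\mathcal H_k$ of $\pm1$-valued base classifiers, for instance those that use only the first $k$ measurements. Fix numbers $d_k\ge\max\{1,\ln|\mathcal H_k|\}$. Throughout, $C$ and $c$ denote positive universal constants.

A *system* $F$ has two classifiers $f^k_p,f^k_n\in\operatorname{conv}(\mathcal H_k)$ at each stage $k<K$, and one classifier $f^K\in\operatorname{conv}(\mathcal H_K)$ at the last stage. We write $F(x)$ for the vector of their scores.

An assignment $\omega$ of signs to the classifiers defines a *run*. The run stops at the first stage whose two signs agree, or else at stage $K$, and outputs the sign of that stage. Stopping at stage $k$ with output $\hat y$ incurs a fixed cost $\rho_k(\hat y,y)\in[0,1]$. The *error cost* is $\rho_k=\mathbf 1[\hat y\ne y]$. Adding the prices of the measurements acquired and rescaling to $[0,1]$ gives the system risk of Trapeznikov et al. (2012).

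Call $\omega$ *$\eta$-compatible* with a score vector $v$ if the product of $\omega$ and $v$ is at least $-\eta$ in every coordinate. Let $\ell_\eta(v,y)$ be the largest cost of an $\eta$-compatible run. For margins $\theta_1,\dots,\theta_K\in(0,1]$, let $F(x)/\theta$ be the score vector with stage $k$ divided by $\theta_k$. The risk and the empirical margin risk are
$$R(F)=\mathbf E_{\mathcal D}\,\ell_0(F(x),y),\qquad \hat R_\theta(F)=\frac1m\sum_{i=1}^m\bar\ell_i,\qquad \bar\ell_i=\ell_1(F(x_i)/\theta,\,y_i).$$
For one stage and the error cost, $\bar\ell_i=\mathbf 1[y_if(x_i)\le\theta]$, as usual.

Stage $k<K$ *settles* $x$ if both of its scores are above $\theta_k$ or both are below $-\theta_k$. An example is *active* at stage $k$ if no earlier stage settles it. The *profile* of the system is
$$s_k=\frac{d_k}{\theta_k^2},\qquad n_k=\#\{i:\ x_i\text{ active at }k\},\qquad t_k=\sum_{i:\ x_i\text{ active at }k}\bar\ell_i^{\,2}.$$
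Thus $n_1=m$, and we set $n_{K+1}=0$. For the error cost, $t_k$ is the number of margin errors among the examples active at stage $k$.

### 2.1 Margins for the Reject Decision

For $K=2$ and the error cost, $\bar\ell_i=1$ exactly when at least two of the following hold at $z_i$:
$$yf^1_p\le\theta_1,\qquad yf^1_n\le\theta_1,\qquad yf^2\le\theta_2 .$$
Theorem 4 of Trapeznikov et al. (2012) uses instead the empirical term
$$\mathrm P_{\mathcal S}[yf_p^1\le\theta_1,\ yf^1_n\le\theta_1]+\mathrm P_{\mathcal S_r}[yf^2\le\theta_2],\tag{1}$$
where $\mathcal S_r$ is the part of the sample $\mathcal S$ on which the first stage signs disagree. This omits examples that narrowly avoid rejection and would be misclassified at the second stage. They cannot be omitted.

**Proposition 1.** *For every $m$ there are classes with $|\mathcal H_1|=2m+1$ and $|\mathcal H_2|=2$, and a distribution, with the following property. With probability tending to one as $m\to\infty$, some system has $|\mathcal S_r|\ge m/4$, has (1) equal to zero at $\theta_1=\theta_2=1/2$, and has test error at least $1/4$.*

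*Proof.* Let $y=+1$ always. Put mass $1/2$ on $x=0$ and mass $1/(4m)$ on each of $1,\dots,2m$. Let $f^2(x)=+1$ only at $x=0$, and let $\mathcal H_2=\{\pm f^2\}$. Let $\mathcal H_1$ consist of the constant $+1$ and $h_1,\dots,h_{2m}$, where $h_j(x)=+1$ only at $x=j$.

Let $A$ be the set of nonzero points in the sample. With probability tending to one, $A$ is nonempty and $0$ is drawn at least $m/4$ times. Take
$$f^1_p=1,\qquad f^1_n=\frac{|A|-1+\sum_{j\in A}h_j}{2|A|-1}.$$
Then $f_n^1$ is positive on $A$ and negative elsewhere. So $\mathcal S_r$ consists of the copies of $0$, and (1) vanishes. At least $m$ nonzero points lie outside $A$, and each is rejected and then misclassified. ∎

In this example the remainder in the original bound is $O(\ln m/\sqrt m)$, so that bound fails as stated. Its proof treats $\mathcal S_r$ as a sample from a fixed distribution, which is issue **(A)**.

## 3 Generalization Error

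For $\lambda>0$ define
$$\psi_k(\lambda)=\frac{s_k}{\lambda}\ln\Big(e+\frac{\lambda^2n_k}{s_k}\Big).$$
Since $\ln(e+x)\ge1+\frac{x}{e+x}\ge\frac{2x}{e+x}$, differentiation shows that $\psi_k$ is decreasing in $\lambda$ and increasing in $s_k$. With $\lambda_0=0$ and $\Gamma_0=0$, put
$$\Gamma_J=\inf_{0<\lambda_1\le\dots\le\lambda_J\le1}\ \sum_{k=1}^J\big[(\lambda_k-\lambda_{k-1})\,t_k+\psi_k(\lambda_k)\big],\qquad \Delta=\min_{0\le J\le K}\big(\Gamma_J+n_{J+1}\big).\tag{2}$$
The weight $\lambda_k$ trades margin errors against the complexity of stage $k$. The stages after $J$ are charged only for the examples that reach them. Note that $\Delta$ is nondecreasing in every $n_k$ and $t_k$. Closed forms are given in Section 5.

**Theorem 1.** *Let $0<\delta<1$ and $b=\ln(e/\delta)$. With probability at least $1-\delta$, all systems $F$ and all margins $\theta_1,\dots,\theta_K\in(0,1]$ satisfy*
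$$R(F)\le\hat R_\theta(F)+\frac Cm\Big(\Delta+\sqrt{t_1b}+b\Big).$$

### 3.1 Lazy Rounding

Fix a classifier $f\in\operatorname{conv}(\mathcal H_k)$ and integers $q,L\ge1$, and let $u=qf$. For levels $j=0,1,\dots$ set
$$\alpha_j=\frac1{4(j+1)(j+2)},\qquad N_j=\Big\lceil\frac{2q^2(L+2j+2)}{\alpha_j^2}\Big\rceil .$$
Also set $\beta_0=0$ and $\beta_j=\beta_{j-1}+\alpha_{j-1}+\alpha_j$.

At level $j$, draw a list of $N_j$ base classifiers independently according to the weights of $f$. Let $\hat u_j$ be $q$ times their average. Put $v_0=\hat u_0$, and let $v_j(x)$ be the point of $[\hat u_j(x)-\beta_j,\ \hat u_j(x)+\beta_j]$ nearest to $v_{j-1}(x)$. Level $j$ *fails* at $x$ if $|\hat u_j(x)-u(x)|\ge\alpha_j$.

**Lemma 1.** *For every $x$:*

1. *Level $j$ fails with probability at most $\frac12e^{-L-2j}$.*
2. *If level $j$ does not fail, then $|v_j(x)-u(x)|<1/2$.*
3. *If neither level $j-1$ nor level $j$ fails, then $v_j(x)=v_{j-1}(x)$.*

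*Proof.* Hoeffding's inequality bounds the failure probability by $2\exp(-N_j\alpha_j^2/(2q^2))\le2e^{-2}e^{-L-2j}$. For the second claim, $|v_j-u|<\beta_j+\alpha_j\le2\sum_{i\ge0}\alpha_i=1/2$. For the third, $|v_{j-1}-\hat u_j|\le\beta_{j-1}+\alpha_{j-1}+\alpha_j=\beta_j$, so $v_{j-1}(x)$ already lies in the interval. ∎

The third property is the reason for this construction. Unless a rare failure occurs, refining the approximation leaves a score exactly as it was. Routing is therefore stable even for examples that lie next to a threshold.

### 3.2 Uniform Deviations

A *description* $\xi$ consists of a number of stages $1\le J'\le K$, integers $q_k,L_k\ge1$ for $k\le J'$, levels $j_1\ge\dots\ge j_{J'}\ge0$, and lists of base classifiers. Each classifier of stage $k\le J'$ has one list for each level $j\le j_k$, of length $N_j(q_k,L_k)$. The recursion of Section 3.1, stopped at level $j_k$ in stage $k$, defines a score vector $v^\xi(x)$ for the first $J'$ stages.

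The *size* of $\xi$ is
$$|\xi|=\sum_{k\le J'}\Big(2+q_k+L_k+j_k+2d_k\sum_{j\le j_k}N_j(q_k,L_k)\Big)\le C\sum_{k\le J'}d_kq_k^2L_k(j_k+1)^6.\tag{3}$$
Sum $e^{-|\xi|}$ first over the lists and then over $q_k,L_k,j_k$. Each stage contributes a factor of at most $1/2$, so $\sum_\xi e^{-|\xi|}\le1$.

The *predecessor* $\xi^-$ is obtained by deleting the stages at level $0$ and removing the top level of all other stages. It may be empty. We attach the following functions to $\xi$.

- $\ell^\xi(x,y)$ is the largest cost of a run that is $\frac12$-compatible with $v^\xi(x)$. A run that has not stopped by stage $J'$ costs $0$. The empty description has $\ell^\xi=0$.
- For $k\le J'+1$, $r^\xi_k(x)$ is the indicator that some $\frac12$-compatible run is rejected by all stages before $k$. It depends only on the lists of those stages.
- $X^\xi=\ell^\xi-\ell^{\xi^-}$, which takes values in $[-1,1]$.
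- $Y^\xi=\min\big\{1,\ \frac15\big(r^\xi_{J'+1}+\sum_{k\le J'}e^{-L_k-2j_k}\,r^\xi_k\big)\big\}$.

**Lemma 2.** *Let $A=\lfloor\log_2(4\sqrt m)\rfloor$. With probability at least $1-\delta$, all descriptions $\xi$ and all integers $1\le a\le A$ satisfy*
$$m\,\mathbf E_{\mathcal D}X^\xi\le\sum_iX^\xi(z_i)+2^{-a}\sum_iX^\xi(z_i)^2+2^a\big(|\xi|+A-a+1+b\big),$$
$$m\,\mathbf E_{\mathcal D}Y^\xi\le\frac32\sum_iY^\xi(z_i)+2\big(|\xi|+b\big).$$

*Proof.* For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. So if $|X|\le1$ and $0<\lambda\le1/2$, then $\mathbf E\,e^{-\lambda X-\lambda^2X^2}\le e^{-\lambda\mathbf EX}$. By Markov's inequality,
$$m\,\mathbf EX\le\sum_iX(z_i)+\lambda\sum_iX(z_i)^2+w/\lambda$$
except with probability $e^{-w}$. Apply this to $X^\xi$ with $\lambda=2^{-a}$ and $w=|\xi|+A-a+1+b$, and to $Y^\xi$ with $\lambda=1/2$ and $w=|\xi|+b$. The failure probabilities sum to at most $e^{-b}\big(\frac1{e-1}+1\big)\le\delta$. ∎

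### 3.3 Proof of Theorem 1

Fix a sample for which Lemma 2 holds. Fix $F$, the margins, and any $J$ and $\lambda_1,\dots,\lambda_J$ allowed in (2). Write
$$\Psi=n_{J+1}+\sum_{k\le J}\big[(\lambda_k-\lambda_{k-1})t_k+\psi_k(\lambda_k)\big],\qquad S=\sum_{k\le J}s_k\le\Psi .$$
We must show that $m(R-\hat R_\theta)\le C(\Psi+\sqrt{t_1b}+b)$.

**Normalization.** We may assume $S\le n_J$. Otherwise let $k$ be the first stage with $n_k<S$, and replace $J$ by $k-1$. This at most doubles $\Psi$. If $J=0$, then $\Psi=m$ and there is nothing to prove.

Summation by parts gives
$$\sum_{k\le J}(\lambda_k-\lambda_{k-1})t_k=\sum_{k<J}\lambda_k(t_k-t_{k+1})+\lambda_Jt_J .$$
The coefficients on the right are nonnegative and sum to $t_1$. Let $\lambda_*=\min\{1,\sqrt{b/t_1}\}$, with $\lambda_*=1$ if $t_1=0$. Then $\lambda_*\ge m^{-1/2}$. Replacing each $\lambda_k$ by $\max\{\lambda_k,\lambda_*\}$ adds at most $\sqrt{t_1b}$ to $\Psi$. Next, replacing each $\lambda_k$ by the power of two in $(\lambda_k/4,\lambda_k/2]$ multiplies $\Psi$ by at most $4$. We now have
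$$\lambda_k=2^{-a_k},\qquad A\ge a_1\ge\dots\ge a_J\ge1,\qquad b/\lambda_1\le4\big(\sqrt{t_1b}+b\big).$$
It suffices to prove $m(R-\hat R_\theta)\le C(\Psi+b/\lambda_1)$ for these weights.

**The chain.** Round all classifiers of the stages $k\le J$ independently, with
$$q_k=\lceil1/\theta_k\rceil,\qquad L_k=\lceil\ln(e+\lambda_k^2n_k/s_k)\rceil .$$
Let $\mathbf E_*$ denote expectation over this rounding. For $1\le a\le a_1+1$, let $\xi_a$ contain the stages with $a_k\ge a$, with stage $k$ at level $a_k-a$. Then $\xi_{a_1+1}$ is empty and $\xi_a^-=\xi_{a+1}$. Hence
$$\ell^{\xi_1}=\sum_{a=1}^{a_1}X^{\xi_a}.$$
Say that a stage of $\xi_a$ *fails* at $x$ if one of its classifiers fails there at level $a_k-a$. By Lemma 1 this has probability at most
$$e^{-L_k-2(a_k-a)}\le4^as_k/n_k.\tag{4}$$
For $a=1$ these numbers sum to at most $4S/n_J\le4$. So the truncation at $1$ in $Y^{\xi_1}$ has no effect.

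**Test examples.** Fix $(x,y)$ and a run that attains $\ell_0(F(x),y)$. By Lemma 1, its signs are $\frac12$-compatible with $v^{\xi_1}(x)$ at every stage that does not fail. If the run visits a failing stage, then $r^{\xi_1}_k(x)=1$ for the first such stage $k$. If it does not, then either it passes stage $J$ and $r^{\xi_1}_{J+1}(x)=1$, or its cost is at most $\ell^{\xi_1}(x,y)$. Therefore
$$\ell_0(F(x),y)\le\ell^{\xi_1}(x,y)+r^{\xi_1}_{J+1}(x)+\sum_{k\le J}r_k^{\xi_1}(x)\,\mathbf 1[\text{stage }k\text{ of }\xi_1\text{ fails at }x].$$
The two factors in each summand depend on different stages and are independent. Taking expectations gives $R(F)\le\mathbf E_*\mathbf E_{\mathcal D}[\ell^{\xi_1}+5Y^{\xi_1}]$. Lemma 2 applies to every outcome of the rounding, so
$$mR(F)\le\mathbf E_*[T_1+T_2+T_3],\tag{5}$$
where
$$T_1=\sum_i\Big(\ell^{\xi_1}(z_i)+\tfrac{15}2Y^{\xi_1}(z_i)\Big),\qquad T_2=\sum_{a=1}^{a_1}2^{-a}\sum_iX^{\xi_a}(z_i)^2,$$
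$$T_3=10\big(|\xi_1|+b\big)+\sum_{a=1}^{a_1}2^a\big(|\xi_a|+A-a+1+b\big).$$

**Training examples.** Let $\kappa_i$ be the last stage at which example $i$ is active. Call the example *spoiled at $a$* if some stage $k\le\kappa_i$ of $\xi_a$ fails at $x_i$. Let $Z_a$ be the number of such examples, so that $Z_{a_1+1}=0$. Stage $k$ can spoil only its $n_k$ active examples. By (4),
$$\mathbf E_*Z_a\le4^a\sum_{k:\,a_k\ge a}s_k,\qquad\text{and so}\qquad\sum_a2^{-a}\,\mathbf E_*Z_a\le2\sum_{k\le J}\frac{s_k}{\lambda_k}\le2\Psi.\tag{6}$$

Suppose example $i$ is not spoiled at $a$. Consider signs that are $\frac12$-compatible with $v^{\xi_a}(x_i)$. At each stage $k\le\kappa_i$ of $\xi_a$, the product of a sign and the corresponding true score is at least $-1/q_k\ge-\theta_k$. These signs are thus $1$-compatible with $F(x_i)/\theta$. In particular, if $\xi_a$ contains stage $\kappa_i$, the run stops there or earlier. It follows that
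$$\ell^{\xi_a}(z_i)\le\bar\ell_i,\qquad r^{\xi_a}_k(x_i)=0\ \text{ for }k>\kappa_i.\tag{7}$$

**First term.** By (4), (6) and (7),
$$\mathbf E_*T_1\le m\hat R_\theta+\tfrac32(n_{J+1}+4S)+\tfrac{17}2\,\mathbf E_*Z_1\le m\hat R_\theta+C\Psi.$$

**Second term.** Pairs $(a,i)$ with $i$ spoiled at $a$ or at $a+1$ contribute at most $3\sum_a2^{-a}Z_a$. By (6), this has expectation at most $6\Psi$.

For every other pair, (7) gives $|X^{\xi_a}(z_i)|\le\bar\ell_i$. Suppose also that $\kappa_i\le J$ and $a<a_{\kappa_i}$. Then $\xi_a$ and $\xi_{a+1}$ both contain stage $\kappa_i$. By the third part of Lemma 1, their scores at $x_i$ coincide up to that stage. All compatible runs stop by then, so $X^{\xi_a}(z_i)=0$.

The remaining pairs therefore contribute at most
$$n_{J+1}+2\sum_{i:\,\kappa_i\le J}\lambda_{\kappa_i}\bar\ell_i^{\,2}\le n_{J+1}+2\sum_{k\le J}(\lambda_k-\lambda_{k-1})t_k\le2\Psi .$$

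**Third term.** By (3) and $d_kq_k^2\le4s_k$,
$$\sum_a2^a|\xi_a|\le C\sum_{k\le J}2^{a_k}s_kL_k\sum_{j\ge0}2^{-j}(j+1)^6\le C\sum_{k\le J}\psi_k(\lambda_k).$$
Also $A-a_1\le\log_2(4\lambda_1\sqrt m)$. Since $s_1\ge1$, $n_1=m$ and $\psi_1$ increases with $s_1$,
$$\sum_{a\le a_1}2^a(A-a+1+b)\le\frac{C}{\lambda_1}\big(\ln(e+\lambda_1^2m)+b\big)\le C\big(\psi_1(\lambda_1)+b/\lambda_1\big).$$
Thus $T_3\le C(\Psi+b/\lambda_1)$. Substituting the three estimates into (5) proves the theorem. ∎

## 4 Lower Bound

The quantity $\Delta$ has the correct order for each profile separately.

**Theorem 2.** *There are universal constants $C_0,c>0$ with the following property. Let $m=n_1\ge\dots\ge n_K\ge0$ and $t_1\ge\dots\ge t_K\ge0$ be integers with $t_k\le n_k$. Let $0<\theta_k\le1/16$, and let $Q_k\ge(\ln(em)/\theta_k)^{C_0}$ be integers. Put $s_k=\ln Q_k/\theta_k^2$, assume $m\ge2s_1$, and define $\Delta$ by (2).*

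*Then there are classes with $|\mathcal H_k|=Q_k$ and a distribution such that, with probability at least $0.9$, some system $F$ satisfies both of the following under the error cost:*

1. *For each $k$, at most $n_k$ examples are active at stage $k$, and at most $t_k$ of them are margin errors.*
2. *$R(F)\ge\hat R_\theta(F)+c\,\Delta/m$.*

*Proof.* Each stage groups a pool of points into small random sets and misclassifies sets whose points are all under-sampled. Different stages use independent groupings, so each finds enough points that the earlier stages have left. The complete argument is in the appendix. ∎

Consequently, in this range, no bound on $R-\hat R_\theta$ that holds for all systems and is nondecreasing in the $n_k$ and $t_k$ can beat Theorem 1 by more than a constant factor at confidence $1/2$. This is a statement about uniform bounds. A particular training algorithm may do better.

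## 5 Special Cases

**Identical Stages:** Suppose that only the overall margin error is known.

**Corollary 1.** *If $s_k=s$, $n_k=m$ and $t_k=\tau m$ for all $k$, then up to universal constants*
$$\frac\Delta m\asymp\min\Big\{1,\ \sqrt{\frac{\tau Ks\ln(e+K/\tau)}m}+\frac{Ks\ln(e+m/s)}m\Big\},$$
*where the square root is $0$ for $\tau=0$.*

*Proof.* Every $J<K$ costs at least $m$, and $J=0$ costs exactly $m$. For $J=K$ the first part of the sum in (2) equals $\lambda_K\tau m$. Since $\psi=\psi_k$ is decreasing, equal weights are optimal, and $\Gamma_K=\inf_{\lambda\le1}[\lambda\tau m+K\psi(\lambda)]$. This settles $\tau=0$.

For $\tau>0$ let $\Lambda=\ln(e+K/\tau)$. Taking $\lambda^2=\min\{1,Ks\Lambda/(\tau m)\}$ and using $\ln(e+K\Lambda/\tau)\le2\Lambda$ gives
$$\Gamma_K\le3\sqrt{\tau mKs\Lambda}+K\psi(1).\tag{8}$$
Conversely, $\Gamma_K\ge K\psi(1)$. Let $\bar\lambda^2=Ks/(\tau m)$. For $\lambda\ge\bar\lambda$ the objective is at least $\lambda\tau m+Ks\Lambda/\lambda\ge2\sqrt{\tau mKs\Lambda}$. For $\lambda<\bar\lambda$ it is at least $K\psi(\bar\lambda)\ge\sqrt{\tau mKs\Lambda}$. ∎

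For $K=1$ this is the rate of Larsen and Schalburg (2025). For constant $\tau$ and large $m$ the rate is $\sqrt{sK\ln(eK)/m}$. Theorem 2 shows that the factor $\ln K$ is necessary. It is caused by voting: systems whose classifiers are single base classifiers number at most $|\mathcal H|^{2K}$, and a union bound for them has no such factor.

**Rarely Used Stages:** The next bound has one term per stage.

**Corollary 2.** *For every $0\le J\le K$,*
$$\Delta\le n_{J+1}+\sum_{k\le J}B_k,\qquad B_k=3\sqrt{t_ks_k\ln(e+n_k/t_k)}+s_k\ln(e+n_k/s_k).$$

*Proof.* The calculation behind (8), for a single stage, gives $\lambda'_k\le1$ with $\lambda_k't_k+\psi_k(\lambda_k')\le B_k$. Take $\lambda_k=\max_{j\le k}\lambda_j'$. Then $\lambda_k-\lambda_{k-1}\le\lambda_k'$ and $\psi_k(\lambda_k)\le\psi_k(\lambda_k')$. ∎

For two stages we obtain the following replacement for the original bound:
$$R(F)\le\hat R_\theta(F)+\frac Cm\Big(B_1+\min\{n_2,B_2\}+\sqrt{t_1b}+b\Big).$$
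The second stage contributes $O(\sqrt{n_2s_2}/m)$, which shrinks as fewer examples reach it. If all stages have complexity $s$ and each settles half of its active examples, then taking $J$ to be the last stage with $n_J\ge s$ gives $\Delta=O(\sqrt{ms})$ for every $K$.

**Infinite Base Classes:** Suppose $\mathcal H_k$ has VC dimension $V_k\ge1$, as decision stumps do. Under the usual measurability assumptions, Theorem 1 holds with $d_k=2V_k\ln(em)$.

To see this, draw $m^2$ points from $\mathcal D$ and sample $m$ of them with replacement. By Sauer's lemma, Theorem 1 applies to the uniform distribution on the $m^2$ points with these $d_k$. With probability at least $1/2$ the sampled indices are distinct. Given this, the sample has law $\mathcal D^m$ and is independent of the other points. By Chebyshev's inequality, a system chosen from the sample then has risk at least $R(F)-2/m$ on the $m^2$ points, with probability at least $3/4$. So the bound transfers to $\mathcal D$ with an extra $2/m$ and failure probability at most $3\delta$. We do not claim that this extension is tight.

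## 6 Conclusion

We have determined the margin-based generalization gap of multi-stage boosted classifiers over finite base classes, up to a universal constant, in the range of Theorem 2. The answer holds for any number of stages and any pattern of traffic and margin errors. Rarely used stages cost little, provided the decisions that bypass them have a margin. When all $K$ stages are heavily used, their joint complexity grows as $K\ln K$. We leave open whether the factor $\ln(em)$ can be removed for VC base classes.

## 7 Appendix

### 7.1 A Base Class That Separates Small Sets

We use a random base class, following Grønlund et al. (2019), and prove the form that we need.

**Lemma 3.** *Let $\theta\le1/16$ and $Q\ge(\ln(em)/\theta)^{C_0}$, with $C_0$ large enough. There is a set $\mathcal G\subseteq\{\pm1\}^{\{0,\dots,m\}}$ of size at most $Q/2$ with the following property. For every $I\subseteq\{0,\dots,m\}$ of size at most $\sigma=\ln Q/(2048\,\theta^2)$, some $g\in\operatorname{conv}(\mathcal G)$ has $g<-\theta$ on $I$ and $g>\theta$ off $I$.*

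*Proof.* For a uniformly random sign vector $h$, let $w_I(h)=\prod_{i\in I}(1-16\theta h_i)\ge0$. Then
$$\mathbf Ew_I=1,\qquad\mathbf E[w_Ih_i]=-16\theta\,\mathbf 1[i\in I],\qquad\mathbf Ew_I^2\le e^{256\theta^2\sigma}=Q^{1/8}.$$
Let $w'_I=\min\{w_I,2Q^{1/8}/\theta\}$. The second moment bound gives $\mathbf E[w_I-w'_I]\le\theta/2$.

Draw $\lfloor Q/2\rfloor-1\ge Q/4$ independent sign vectors. By Hoeffding's inequality, each empirical mean of $w_I'$ or $w_I'h_i$ is within $\theta/2$ of its expectation, except with probability $2\exp(-Q^{3/4}\theta^4/128)$. There are at most $(m+2)^{\sigma+1}$ such means. For large $C_0$, some draw makes all of them accurate. Let $\mathcal G$ consist of this draw and the constant $+1$.

Let $g_0$ be the average of the drawn vectors with weights proportional to $w_I'$. Its $i$th coordinate is a number within $\theta$ of $-16\theta\,\mathbf 1[i\in I]$, divided by a number within $\theta$ of $1$. Thus $g_0\le-14\theta$ on $I$ and $g_0\ge-2\theta$ off $I$. Take $g=(1-4\theta)g_0+4\theta$. ∎

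### 7.2 Proof of Theorem 2

Fix the constants
$$p=\frac1{60},\qquad c_1=\frac1{2000},\qquad c_2=\frac1{2\ln(16/p)},\qquad c_3=\frac{c_1p}{200}.$$
Take $C_0$ large enough for Lemma 3 and to ensure $c_3s_k\ge400$ for all $k$.

**Discarding late stages.** Let $E_k=\psi_k(1)$, so that $s_k\le E_k\le s_k+n_k/e$. We first arrange that, for some $J\ge1$,
$$\sum_{k\le J}E_k\le n_J\qquad\text{and}\qquad\Delta\le5\Gamma_J.\tag{9}$$
Let $J$ be the largest index that satisfies the first inequality. It exists because $m\ge2s_1$. Put $E=\sum_{k\le J}E_k\le\Gamma_J$. If $n_{J+1}\le4E$, then (9) holds.

Otherwise $J<K$, and maximality gives $E_{J+1}>\frac34n_{J+1}$. Hence $s_{J+1}>n_{J+1}/4$. Lower $s_{J+1}$ to $n_{J+1}/4$, which is still at least $s_1$. Then $\frac14n_{J+1}\le E_{J+1}\le\frac34n_{J+1}$. So $\sum_{k\le J+1}E_k\le n_{J+1}$, and the original $\Delta$ is at most $\Gamma_J+n_{J+1}\le5\Gamma_{J+1}$. Rename $J+1$ as $J$.

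From now on we use only the stages $k\le J$ and the possibly lowered value of $s_J$. The symbol $\Delta$ keeps its original value.

**Choosing scales.** For each power of two $\tau\ge1$, the stages with $\tau\le t_k<2\tau$ form a *group*. The stages with $t_k=0$ form a group with $\tau=0$. For each nonempty group, consider the continuous and unbounded function
$$\mu\mapsto\sum_{k\text{ in the group}}\mu s_k\ln\Big(e+\frac{n_k}{\mu s_k}\Big).$$
If its value at $1$ is at least $\tau$, choose $\mu=1$. Otherwise choose $\mu>1$ at which it equals $\tau$. Let $\mu_k$ be the value chosen for the group of stage $k$, and put
$$\Lambda_k=\ln\Big(e+\frac{n_k}{\mu_ks_k}\Big),\qquad V=\sum_{k\le J}\sqrt{\mu_k}\,s_k\Lambda_k .$$
Use the weights $\lambda_k=\max_{j\le k}\mu_j^{-1/2}$ in (2). They increase only at the first stage of a group, and by at most $\mu_k^{-1/2}$. Hence $\sum_k(\lambda_k-\lambda_{k-1})t_k\le2V$. Also $\sum_k\psi_k(\lambda_k)\le V$. By (9),
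$$\Delta\le15V.\tag{10}$$

**The distribution.** Let $\nu_k$ be the largest power of two not exceeding $n_k$. Put two stages in the same *block* if they have the same $\nu_k$ and either belong to the same group or both have $\mu_k=1$. A block $B$ has common values $\nu_B$ and $\mu_B$. Let $\Phi_B=\sum_{k\in B}s_k\Lambda_k$.

If $\mu_B>1$, then $\mu_B\Phi_B\le\tau\le\nu_B$, where $\tau$ belongs to the group that contains $B$. If $\mu_B=1$, then $\Phi_B\le n_J\le2\nu_B$ by (9). In both cases $\mu_B\Phi_B\le2\nu_B$.

Give block $B$ its own *pool* of
$$M_B=\Big\lceil c_1\sqrt{\nu_B\Phi_B/\mu_B}\,\Big\rceil$$
points, each of probability $\mu_B/m$. The number inside the ceiling is at least $c_1\Phi_B/2\ge1$. For $k\in B$ we have $\mu_Bs_k\le2\nu_B$ and $n_k\le2\nu_B$, so $e^{\Lambda_k}\le9\nu_B/(\mu_Bs_k)$. Therefore
$$M_B\ge\frac{c_1\Phi_B}2,\qquad M_B\ge\frac{c_1}3\,s_ke^{\Lambda_k/2}\quad(k\in B).\tag{11}$$

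Among the blocks with $\nu_B=\nu$, at most one has $\mu_B=1$. The others belong to distinct powers of two $\tau\le\nu$. So
$$\sum_{B:\,\nu_B=\nu}\mu_BM_B\le2c_1\nu\Big(\sqrt2+\sum_{i\ge0}2^{-i/2}\Big)\le10c_1\nu,\qquad\sum_{B:\,\nu_B\le\nu}\mu_BM_B\le\frac\nu{100}.\tag{12}$$
In particular, the pools have total probability at most $1/100$. Put the remaining probability on one extra point. All labels are $+1$, and the first measurement identifies the point.

**The base classes.** Let $l_k=\lceil c_2\Lambda_k\rceil$ and $\sigma_k=\lfloor c_3s_k\rfloor$. By (11),
$$\sum_{k\in B}\sigma_kl_k\le2c_3\Phi_B\le pM_B/8.\tag{13}$$
For each stage $k\in B$, partition the pool of $B$ uniformly at random into $\lfloor M_B/l_k\rfloor$ *atoms* of size $l_k$ and a remainder. The partitions are independent of each other and of the sample. Let $\iota_k(x)\in\{1,\dots,m\}$ be the index of the stage $k$ atom that contains $x$, with $\iota_k(x)=0$ if there is none.

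A pool is *released* at the last stage of its block. The extra point is released at stage $1$. Let $\mathcal G_k$ be given by Lemma 3 for $Q_k$ and $\theta_k$. For each $g\in\mathcal G_k$, put two functions in $\mathcal H_k$. The first is $g\circ\iota_k$. The second equals $g\circ\iota_k$ on points released at or before stage $k$, and equals $-1$ elsewhere. Pad every class to size $Q_k$, adding points of probability zero if necessary.

Choose any set of at most $\sigma_k$ atoms at stage $k$. Apply the weights from Lemma 3 to the first kind of function to get $f_p^k$, and to the second kind to get $f_n^k$. Then stage $k$ outputs $-1$ on the chosen atoms, outputs $+1$ on all other released points, and rejects the rest. At stage $J$ everything is released and the two classifiers coincide, so this also covers $J=K$.

Every score at a stage $k\le J$ exceeds $\theta_k$ in absolute value. So margin errors are exactly errors, and an example is active exactly at the stages that it reaches.

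**Under-sampled points.** Call a pool point of probability $\mu/m$ *low* if it is drawn at most $\mu-\sqrt\mu/10$ times. Let $W$ be $\mu$ minus the number of draws. Then
$$\mathbf EW=0,\qquad0.99\mu\le\mathbf EW^2\le\mu,\qquad\mathbf EW^4\le4\mu^2 .$$
Hölder's inequality gives $\mathbf E|W|\ge(\mathbf EW^2)^{3/2}/(\mathbf EW^4)^{1/2}$, so $\mathbf E\max\{W,0\}\ge0.24\sqrt\mu$. By Cauchy–Schwarz, the same expectation is at most $\sqrt\mu/10+\sqrt{\mu\,\mathrm P[\text{low}]}$. Hence $\mathrm P[\text{low}]\ge p$.

We will twice use the following consequence of Chebyshev's inequality. A sum of pairwise nonpositively correlated indicators with mean at least $400$ is at least half its mean with probability at least $0.99$.

Given the count of one point, the count of another is binomial and stochastically decreasing in the first. So the events that two points are low are nonpositively correlated. Each pool therefore has at least $pM_B/2$ low points with probability at least $0.99$.

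**Choosing the system.** Go through the stages in order. Call a point *available* if it is low and lies in no atom chosen earlier. Stage $k$ *succeeds* if at least $\sigma_k$ of its atoms consist entirely of available points. In that case choose $\sigma_k$ of them. Otherwise choose none.

Condition on the sample and on the earlier partitions, and suppose that the pool of stage $k$ has at least $pM_B/2$ low points. By (13), it has $U\ge pM_B/4$ available points, and $l_k\le pM_B/8$. A given atom consists of available points with probability
$$\prod_{i=0}^{l_k-1}\frac{U-i}{M_B-i}\ge(p/8)^{l_k}.$$
The factors are nonincreasing in $i$, so these events are pairwise nonpositively correlated. There are at least $M_B/(2l_k)\ge M_B2^{-l_k}$ atoms. By (11), the expected number of suitable atoms is at least
$$M_B(p/16)^{l_k}\ge\frac p{16}M_Be^{-\Lambda_k/2}\ge\frac{c_1p}{48}\,s_k\ge2\sigma_k .$$
Each stage therefore succeeds with unconditional probability at least $0.98$. By Markov's inequality, with probability at least $0.96$ the successful stages account for at least half of the sum $V$.

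**The gap.** The system errs exactly on the chosen atoms, and these are disjoint. Each point chosen at stage $k$ is low, so it contributes at least $\sqrt{\mu_k}/10$ to $m(R-\hat R_\theta)$. On the event above, (10) gives
$$m(R-\hat R_\theta)\ge\sum_{k\text{ successful}}\frac{\sigma_kl_k\sqrt{\mu_k}}{10}\ge\frac{c_2c_3}{40}\,V\ge\frac{c_2c_3}{600}\,\Delta .$$

**The profile.** A stage with $\mu_k=1$ makes no training errors, because its low points are never drawn. A stage with $\mu_k>1$ makes at most $\sigma_kl_k\mu_k\le2c_3\mu_ks_k\Lambda_k$ of them. So a group with parameter $\tau$ makes at most $2c_3\tau$. The stages from $k$ onward belong to groups with $\tau\le t_k$. Together they make at most $4c_3t_k\le t_k$ training errors.

An example that reaches a stage $k\ge2$ lies in a pool with $\nu_B\le\nu_k$. By (12) and Chebyshev's inequality, the pools with $\nu_B\le\nu$ receive more than $\nu$ examples with probability at most $0.011/\nu$. Sum this over the powers of two $\nu\ge1$. With probability at least $0.97$, every stage $k\le J$ is reached by at most $n_k$ examples. No example passes stage $J$.

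Both conclusions of the theorem thus hold with probability at least $0.9$ over the sample and the partitions. By averaging, some fixed choice of the partitions achieves this probability over the sample alone. That choice fixes the classes $\mathcal H_k$ and completes the proof. ∎
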